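# Finite Sample Optimality of Treatment Rules under Social Interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner uses an experiment to choose one of $K$ treatment ratios for a population with anonymous interactions. Han, Owusu and Shin (2022) study the asymptotic optimality of the multinomial empirical success (MES) rule for this problem and ask whether it is optimal in finite samples. We show that, in the balanced design, the answer changes between $K=6$ and $K=7$. For $K\le 6$, the MES rule applied to binarized outcomes is exactly minimax regret at all sufficiently large sample sizes, and at every sample size if $K=2$. For $K\ge7$, the MES rule fails to attain the minimax regret even to first order, and we give a modification that does. Under the additive pairwise loss of Han, Owusu and Shin, exact optimality in large samples holds for every $K$. We also give a non-asymptotic regret bound for arbitrary designs whose leading term is sharp.

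*Keywords:* treatment choice, spillovers, empirical success, exact minimax regret.

*JEL Classification:* C01, C44.

## 1. Introduction

When a program has spillovers, a government must decide what share of the population to treat. Job search assistance, for example, may help its recipients at the expense of other job seekers. A natural procedure is to try $K$ treatment ratios in an experiment and adopt the one with the highest estimated welfare. Han, Owusu and Shin (2022), henceforth HOS, call this the multinomial empirical success (MES) rule.

HOS support the rule in two ways. Their Theorem 1 leads to a bound on maximum regret that is linear in $K$. Their Theorem 4 concerns optimality, but it is local and asymptotic, and its loss is a sum of pairwise regrets in place of the regret of the chosen ratio. They leave finite sample optimality open, noting that the argument of Stoye (2009) does not apply directly.

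The difficulty is that the sample for each ratio consists of a treated and an untreated cell with different outcome distributions. Even with binary outcomes, the welfare of a ratio therefore does not determine the variance of its estimate. Moreover, relabeling the ratios is not a symmetry of the experiment.

We make three contributions.

First, we solve the planner's original minimax regret problem, over all outcome distributions and all rules, in balanced designs with $K\le6$. The binarized MES rule is an exact solution once the sample size exceeds an absolute constant. For the pairwise loss of HOS we obtain an exact solution for every $K$, with a threshold that is polynomial in $K$.

Second, we show that six cannot be increased. With seven or more ratios, the MES rule does worst when the best ratio is estimated *without* noise, and its maximum regret exceeds the minimax value by a constant factor. Adding noise to the more precise estimates removes this factor.

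Third, we replace the maximum regret bound of HOS by one whose leading term cannot be improved.

Section 2 sets up the problem, Section 3 gives the regret bound, Section 4 gives the optimality results, and Section 5 concludes. The appendix contains the proofs.

### 1.1 Related Literature

Manski (2004) bounds the regret of the empirical success rule for two treatments. For $K$ treatments with $n$ observations each, Manski and Tetenov (2016) obtain the closed-form bounds $(K-1)/\sqrt{2en}$ and $\sqrt{(\log K)/n}$. The HOS bound reduces to the first of these in the balanced design.

Schlag (2006) and Stoye (2009) derive exact minimax regret rules for two treatments, and we borrow their device of binarizing outcomes. The closest result to ours is that of Chen and Guggenberger (2025), who treat any number of treatments under matched assignment. Related optimality results under permutation symmetry go back to Bahadur (1950) and Eaton (1967). These arguments rely on a symmetry between treatments that our model lacks. They supply our lower bound, and our work lies in deciding when that bound is attained. For this we use the averaging method of Hoeffding (1956).

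Hirano and Porter (2009) develop the local asymptotic theory on which HOS build. Masten (2023) and Joo (2025) find that empirical success need not be optimal for three or more treatments estimated with unequal precision. In Joo's local analysis the variances are given, whereas here nature chooses them and the threshold is seven.

The equal-variance normal problem behind our constant $a_K$, with its worst case of equal gaps, goes back to Somerville (1954). Our finding that the worst variance is an extreme one has an analogue in Johnson and Myatt (2006), where a monopolist prefers extreme dispersion of demand.

## 2. Framework

We use the model of HOS. The feasible treatment ratios are $\Pi=\{\pi_1,\dots,\pi_K\}\subset[0,1]$, with $K\ge2$. Interactions are anonymous in the sense of Manski (2013), so a person with treatment $t\in\{0,1\}$ under ratio $\pi$ has an outcome $Y_t(\pi)\in[0,1]$. A state $\theta\in\Theta$ specifies the distributions of the $Y_t(\pi_k)$, which are unrestricted. The welfare of ratio $k$ is
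$$U_k=(1-\pi_k)E_\theta Y_0(\pi_k)+\pi_kE_\theta Y_1(\pi_k).$$

**Assumption 1 (Sampling).** For each cell $(k,t)$ with positive weight in $U_k$, the planner observes $N_{kt}\ge1$ draws of $Y_t(\pi_k)$. All draws are independent.

We maintain this assumption throughout and omit cells of weight zero from all formulas. A rule $\delta$ maps the data, possibly at random, to an index in $\{1,\dots,K\}$. Its regret, its maximum regret and the minimax regret are
$$R(\delta,\theta)=\max_kU_k-E_\theta U_\delta,\qquad \bar R(\delta)=\sup_{\theta\in\Theta}R(\delta,\theta),\qquad R^*=\inf_\delta\bar R(\delta).$$

The optimality results use equal subgroup sizes and proportional cells, as in Sections 2 and 3.1 of HOS.

**Assumption 2 (Balanced Design).** For an integer $n$ and all $k$, $N_{k1}=\pi_kn$ and $N_{k0}=(1-\pi_k)n$.

**Example.** The job placement experiment of Crépon et al. (2013) compares the ratios $0,\frac14,\frac12,\frac34,1$. For this menu $K=5$, and $n$ in Assumption 2 can be any multiple of four.

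## 3. Regret of the Multinomial Empirical Success Rule

Let $\hat U_k$ be $U_k$ with cell averages in place of expectations. The rule $\delta^{MES}$ selects a maximizer of $\hat U_k$, breaking ties uniformly at random.

Its maximum regret is governed by a normal problem. Put $m=K-1$, and let $Z_0,\dots,Z_m$ be independent standard normal variables, with density $\phi$ and distribution function $\Phi$. Action $0$ is the best one. Given gaps $d_0=0$ and $d=(d_1,\dots,d_m)$, and standard deviations $\sigma=(\sigma_0,\dots,\sigma_m)\in(0,\infty)^K$, define
$$X_k=\sigma_kZ_k-d_k,\qquad J=\arg\max_kX_k,\qquad Q(d,\sigma)=E\,d_J,\qquad \Gamma(\sigma)=\sup_{d\ge0}Q(d,\sigma).$$
The function $\Gamma$ is homogeneous of degree one.

Let $M=\max_{1\le k\le m}Z_k$. Write $\bar F_s$ and $f_s$ for the survival function and the density of $M+sZ_0$, and set
$$V(s)=\max_{x\ge0}x\bar F_s(x),\qquad a_K=V(1),\qquad b_K=V(0).$$

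**Theorem 1.**

*(i) $\Gamma$ is continuous, and it is strictly increasing in each of $\sigma_1,\dots,\sigma_m$.*

*(ii) For $s>0$, $\Gamma(s,1,\dots,1)=V(s)$. The maximizing gap vector is unique and has equal coordinates.*

*(iii) $V$ is continuous on $[0,1]$ and attains its maximum there only at endpoints.*

*(iv) $a_K>b_K$ for $2\le K\le6$, and $a_K<b_K$ for every $K\ge7$.*

Thus nature always makes the inferior actions as noisy as possible. Noise in the best action can push its estimate below those of its rivals, but it can also lift it above the largest of them. With many rivals the second effect is the stronger one.

To return to finite samples, let
$$A_k=\frac{(1-\pi_k)^2}{N_{k0}}+\frac{\pi_k^2}{N_{k1}},\qquad w_k=\max\Big\{\frac{1-\pi_k}{N_{k0}},\frac{\pi_k}{N_{k1}}\Big\},\qquad W=\sum_{k=1}^Kw_k,$$
and
$$G=\max_{1\le k\le K}\ \sup\big\{\Gamma(\sigma_k,\sigma_{-k}):\ 0<\sigma_l\le\tfrac12\sqrt{A_l}\ \text{ for } l=1,\dots,K\big\}.$$
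By Theorem 1,
$$G\le\tfrac12\max\{a_K,b_K\}\max_k\sqrt{A_k},\tag{1}$$
with equality when the $A_k$ are equal.

**Theorem 2.** *For every design,*
$$\bar R(\delta^{MES})\le G+2\sqrt{GW}+2W.$$
*Consider a sequence of designs with $K$ fixed, $nA_k\to\alpha_k\in(0,\infty)$ for all $k$, and $\sqrt n\,W\to0$. Then $\bar R(\delta^{MES})/G\to1$.*

Under Assumption 2 we have $A_k=w_k=1/n$, so the leading term is $\max\{a_K,b_K\}/(2\sqrt n)$. For $K=5$ this is below $0.267/\sqrt n$. The HOS bound is about $1.716/\sqrt n$, and the better closed-form bound of Manski and Tetenov is about $1.269/\sqrt n$. Because of our remainder terms, those bounds can still be smaller in small samples.

### 3.1 Numerical Values

The density $f_s$ is log-concave, and hence so is $\bar F_s$. Bounding $\log\bar F_s$ by its tangent at any $x>0$ gives
$$x\bar F_s(x)\ \le\ V(s)\ \le\ x\bar F_s(x)\,\frac{e^{\varepsilon-1}}{\varepsilon},\qquad \varepsilon=\frac{xf_s(x)}{\bar F_s(x)}.\tag{2}$$
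Table 1 applies (2). Its entries are accurate to $4\times10^{-4}$, as shown in the appendix, and the last column allows for this error.

*Table 1: Comparison of $a_K$ and $b_K$*

| $K$ | $\bar F_1(5/4)$ | $f_1(5/4)$ | $\bar F_0(1)$ | $f_0(1)$ | Consequence of (2) |
|---|---|---|---|---|---|
| 2 | .1884 | .1909 | .1587 | .2420 | $a_K>.23,\ b_K<.18$ |
| 3 | .2968 | .2653 | .2921 | .4072 | $a_K>.37,\ b_K<.32$ |
| 4 | .3705 | .3014 | .4044 | .5138 | $a_K>.46,\ b_K<.42$ |
| 5 | .4250 | .3205 | .4989 | .5764 | $a_K>.53,\ b_K<.51$ |
| 6 | .4677 | .3307 | .5784 | .6062 | $a_K>.584,\ b_K<.580$ |
| 7 | .5023 | .3360 | .6453 | .6120 | $a_K<.639,\ b_K>.644$ |
| 8 | .5311 | .3383 | .7016 | .6008 | $a_K<.69,\ b_K>.70$ |
| 9 | .5556 | .3388 | .7489 | .5777 | $a_K<.72,\ b_K>.74$ |

## 4. Finite Sample Optimality

We impose Assumption 2 from now on and consider two variants of the MES rule.

The *binarized* rule $\delta^B$ replaces each outcome $y$ by an independent Bernoulli$(y)$ draw and then applies $\delta^{MES}$. For binary outcomes it is the MES rule itself.

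The *noise-equalized* rule $\delta^E$ selects a maximizer of
$$\hat U_k+\sqrt{(1/4-\hat v_k)/n}\;Z_k'.$$
Here the $Z'_k$ are standard normal, independent of each other and of the data, and $\hat v_k=(1-\pi_k)\hat v_{k0}+\pi_k\hat v_{k1}$. Each $\hat v_{kt}\in[0,1/4]$ is the empirical variance of cell $(k,t)$, with divisor $N_{kt}$.

The next theorem is our main result.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

*(i) There is an absolute constant $n_0$ such that, for every menu with $K\le6$ and every $n\ge n_0$,*
$$\bar R(\delta^B)=R^*.$$
*If $K=2$, this holds for every $n$.*

*(ii) For every $K$, both $2\sqrt n\,R^*$ and $2\sqrt n\,\bar R(\delta^E)$ converge to $a_K$ as $n\to\infty$.*

*(iii) For every menu,*
$$\lim_{n\to\infty}\frac{\bar R(\delta^{MES})}{R^*}=\max\Big\{1,\frac{b_K}{a_K}\Big\},$$
*and this limit equals one if and only if $K\le6$. If $1/2\in\Pi$, the same holds for $\delta^B$. In particular, (i) is false for every $K\ge7$.*

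Part (i) is an equality at a fixed sample size, against all rules. Its proof also shows that $\delta^{MES}$ is exactly minimax at those sample sizes when outcomes are known to be binary. The proof allows every observation to have its own distribution, so it applies as well when cells are subdivided proportionally by covariates.

We now turn to the loss in Theorem 4 of HOS. For each pair $k<l$ the planner reports $\delta_{kl}\in\{0,1\}$, where $1$ means that ratio $k$ is preferred. The loss is
$$\sum_{k<l}(U_k-U_l)\big[\mathbb 1(U_k>U_l)-\delta_{kl}\big].\tag{3}$$
The pairwise version of $\delta^B$ prefers the ratio with the larger binarized total and breaks ties with a fair coin.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. There is an absolute constant $C$ such that, for every $K\ge2$, every menu and every $n\ge CK^6$, the pairwise version of $\delta^B$ exactly minimizes the supremum over $\Theta$ of the expected loss (3).*

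Theorems 3 and 4 together show that the pairwise loss cannot stand in for welfare regret. If $K\ge7$, $1/2\in\Pi$ and $n$ is large, ranking the ratios by their binarized totals is exactly minimax, but adopting the top-ranked ratio is not minimax even to first order.

## 5. Conclusion

In sufficiently large balanced experiments, empirical success with binarized outcomes exactly solves the planner's problem for every menu of at most six ratios. From seven ratios on, the MES rule needs a first-order correction.

Two questions remain. For $3\le K\le6$ our proof uses compactness, so it gives no value for $n_0$ and does not decide whether $n_0=1$ works. For $K\ge7$ we find the minimax regret to first order but do not identify an exactly minimax rule.

## Appendix

Let $r=\phi/\Phi$. Given $Z_0\le z$, the variable $Z_0$ has mean $-r(z)$ and variance $1+r'(z)$. Also $r'(z)=-r(z)(z+r(z))$. Hence
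$$r(z)>\max\{0,-z\},\qquad -1<r'<0,\qquad \log r\text{ is concave}.\tag{4}$$

### Proof of Theorem 1

**(i)** We have $d_kP(J=k)\le d_k\Phi\big(-d_k/\sqrt{\sigma_0^2+\sigma_k^2}\big)$. So $Q$ extends continuously to $d\in[0,\infty]^m$, where an infinite gap means that the action is deleted. It follows that $\Gamma$ is attained and continuous. A maximizer has finite coordinates, because restoring a deleted action with a gap above all the finite gaps strictly raises $Q$.

Let $\Phi_l$ and $\phi_l$ be the distribution function and density of $X_l$. Put
$$r_l=\phi_l/\Phi_l,\qquad \eta_j=\sum_{l=0}^m(d_j-d_l)r_l,\qquad q_j=P(J=j).$$
Let $E_j$ denote expectation when $X$ has density $\phi_j\prod_{l\ne j}\Phi_l/q_j$. The function
$$h_j(x):=E[d_J\mid X_j=x]=d_j\prod_{l\ne j}\Phi_l(x)+\sum_{l\ne j}d_l\int_x^\infty\phi_l\prod_{i\ne j,l}\Phi_i$$
has derivative $\eta_j\prod_{l\ne j}\Phi_l$. Since $Q=Eh_j(\sigma_jZ_j-d_j)$, for $j\ge1$ we get
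$$\frac{\partial Q}{\partial d_j}=q_j\big(1-E_j\eta_j(X)\big),\qquad \sigma_j\frac{\partial Q}{\partial\sigma_j}=q_jE_j\big[\eta_j(X)(X+d_j)\big].$$
If $d_j=0$, then $\eta_j\le0$ and the first derivative is positive. Every maximizer is therefore interior and satisfies
$$E_j\eta_j(X)=1,\qquad j=1,\dots,m.\tag{5}$$

Fix a maximizer and $j\ge1$. Let $\mu$ and $v$ be the mean and variance of $X$ under $E_j$, and let $\gamma_l=-\mathrm{Cov}_j(r_l(X),X)$. By (4), $0\le\gamma_l\le v/\sigma_l^2$. The logarithmic derivative of the density of $X$ is $-(x+d_j)/\sigma_j^2+\sum_{l\ne j}r_l(x)$. Integration by parts shows that it has mean $0$ and covariance $-1$ with $X$. Thus
$$\mu+d_j=\sigma_j^2\sum_{l\ne j}E_jr_l(X),\qquad 1-\sum_{l\ne j}\gamma_l=\frac v{\sigma_j^2}.$$
Using (5) and then these two identities,
$$
\begin{aligned}
E_j[\eta_j(X)(X+d_j)]&=\mu+d_j-\sum_{l\ne j}(d_j-d_l)\gamma_l\\
&=(\mu+d_j)\Big(1-\sum_{l\ne j}\gamma_l\Big)+\sum_{l\ne j}(\mu+d_l)\gamma_l\\
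&=\sum_{l\ne j}\big[vE_jr_l(X)+(\mu+d_l)\gamma_l\big].
\end{aligned}
$$
A term with $\mu+d_l\ge0$ is positive. Any other term is at least $vE_j[r_l(X)+(X+d_l)/\sigma_l^2]$, which is positive by (4). Hence
$$\partial Q/\partial\sigma_j>0\quad\text{for } j\ge1,\text{ at every maximizer }d.\tag{6}$$
So every sufficiently small increase in $\sigma_j$ raises $\Gamma$. On a compact interval of values of $\sigma_j$, the continuous function $\Gamma$ can then be maximal only at the right endpoint. This proves strict monotonicity.

**(ii)** Let $\sigma_1=\dots=\sigma_m=1$. At a maximizer let $d_k$ be the largest gap, and suppose that $d_j<d_k$ for some $j\ge1$. Then $\eta_j<\eta_k$, and $\eta_k$ is decreasing. The likelihood ratio of $E_j$ to $E_k$ is proportional to $r(x+d_j)/r(x+d_k)$, which is nondecreasing by (4). Therefore
$$E_j\eta_j(X)<E_j\eta_k(X)\le E_k\eta_k(X),$$
contradicting (5). So all gaps equal some $x$, and $Q=x\bar F_s(x)$. This function is strictly log-concave, so its maximizer is unique.

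**(iii)** Put $t=s^2/2$ and $\Lambda(x,t)=x\bar F_s(x)$. On $[0,\infty)\times[0,1/2]$ this function is continuous and vanishes uniformly as $x\to\infty$, so $V$ is continuous. We show that every maximizer $(x,t)$ of $\Lambda$ on this set with $t>0$ satisfies
$$t=1/2\quad\text{and}\quad\Lambda_t(x,t)>0.\tag{7}$$
It is enough to rule out $\Lambda_t=0$.

Write $f=f_s$ and $\ell=\log f$. By the heat equation, $\Lambda_t=-xf'(x)$. Suppose that this vanishes. Since $x>0$, we have $f'(x)=0$, and $(x,t)$ is a critical point with
$$\Lambda_{xx}=-2f,\qquad \Lambda_{xt}=-xf'',\qquad \Lambda_{tt}=-xf'''.$$
The Hessian determinant is $xf^2\big(2\ell'''-x(\ell'')^2\big)$. We show that it is negative. Then $\Lambda$ increases in both directions along some line through $(x,t)$. One of those directions is feasible, which is a contradiction.

If $m=1$, then $f'$ vanishes only at zero. So let $m\ge2$, and define
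$$I_j(x)=\frac1s\int\phi(u)^j\,\Phi(u)^{m-j}\,\phi\Big(\frac{x-u}s\Big)du,\qquad \rho_j=(m-j)\frac{I_{j+1}}{I_j}.$$
Then $f=mI_1$, and integration by parts gives $(1+js^2)I_j'=(\rho_j-jx)I_j$. The ratio $I_{j+1}/I_j$ is the mean of the decreasing function $r(u)$ under a family with monotone likelihood ratio in $x$. Hence $\rho_1$ and $\rho_2$ are nonincreasing. With $\alpha=1/(1+s^2)$ and $\beta=1/(1+2s^2)$,
$$\ell'=\alpha(\rho_1-x),\qquad \rho_1'=-\kappa\rho_1,\qquad \kappa:=\ell'+\beta(2x-\rho_2)\ge0,\qquad \kappa'\ge\ell''+2\beta.$$
At our point $\ell'=0$, so $\rho_1=x$ and
$$\ell''=-\alpha(1+x\kappa),\qquad \ell'''=\alpha x(\kappa^2-\kappa')\le\alpha x(\kappa^2+\alpha+\alpha x\kappa-2\beta).$$
Set $y=\alpha x^2$, $\lambda=\kappa/(2\beta x)=1-\rho_2/(2x)\in[0,1]$ and $\nu=\alpha/(2\beta)\in(1/2,1)$. Substitution gives
$$2\ell'''-x(\ell'')^2\le4\beta^2x\big[y(2-y)\lambda^2-\nu(2-\nu)\big].$$
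Since $\nu(2-\nu)>3/4$, it remains to show that $y(2-y)\lambda^2\le3/4$.

If $m\ge3$, the Cauchy–Schwarz inequality $I_2^2\le I_1I_3$ gives $\rho_2\ge\frac{m-2}{m-1}\rho_1\ge x/2$. Thus $\lambda\le3/4$, while $y(2-y)\le1$.

If $m=2$, then $f(x)$ is proportional to $e^{-\alpha x^2/2}\Phi(cx)$ for some $c>0$. With $z=cx$, the equation $\ell'=0$ reads $y=zr(z)$. Since $z\phi(z)<\Phi(z)-1/2<\Phi(z)/2$, we get $y<1/2$, and so $y(2-y)<3/4$.

**(iv)** *The case $K\le9$.* We justify Table 1. The entries for $s=0$ are $1-\Phi(1)^m$ and $m\phi(1)\Phi(1)^{m-1}$. Each of $1-\bar F_1(5/4)$ and $f_1(5/4)$ equals $\int g$, with
$$g(u)=\Phi(u)^m\phi(u-\tfrac54)\qquad\text{or}\qquad g(u)=m\phi(u)\Phi(u)^{m-1}\phi(u-\tfrac54).$$
We approximate this integral by $\frac12\sum_{|j|\le14}g(j/2)$. The terms with $|j|>14$ contribute less than $10^{-6}$.

Both $\phi$ and $\Phi$ have modulus at $u+iy$ at most $e^{y^2/2}$ times their value at $u$. Hence $|g(u+iy)|\le e^{Ky^2/2}g(u)$. Shifting the contour to $y=\omega/K$ gives $|\int e^{i\omega u}g(u)du|\le e^{-\omega^2/(2K)}\int g$. By Poisson summation, the relative error of the full sum is at most
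$$2\sum_{j\ge1}e^{-8\pi^2j^2/9}<3.2\times10^{-4}.$$
Together with rounding, this gives the stated accuracy.

*The case $K\ge10$.* Let $T_s(z)$ be the $\Phi(z)$-quantile of $M+sZ_0$, so that $V(s)=\max_zT_s(z)\Phi(-z)$. We use three facts.

- By Gaussian isoperimetry (Borell, 1975), the $\Phi(z)$-quantile of an $L$-Lipschitz function of a standard normal vector is $L$-Lipschitz in $z$. So $T_0'\le1$ and $T_1'\le\sqrt2$.
- The function $\phi\circ\Phi^{-1}$ is concave, so $f_1(x)=E\phi(x-M)\le\phi\big(\Phi^{-1}(E\Phi(x-M))\big)$. This says that $T_1'\ge1$.
- The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994). So $T_1(0)\le EM$.

The function $-\log\Phi(x)=\int_x^\infty r$ is log-concave by (4). The inverse $\chi$ of $x\mapsto-\log(-\log\Phi(x))$ is therefore increasing and concave. The variable $M$ has the law of $\chi(\zeta+\log m)$, where $\zeta$ is standard Gumbel with mean $\gamma=0.5772\ldots$. Hence $EM\le c_m:=\chi(\gamma+\log m)$.

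The number $c_m$ is the quantile of $M$ at level $\exp(-e^{-\gamma})=0.570\ldots$. Since $\Phi(1.56)^9>0.576$, we have $c_9<1.56$. With $D=c_m-c_9\ge0$, the three facts give
$$T_1(z)\le1.56+D+\max\{z,\sqrt2z\}.\tag{8}$$

Define $z_0$ by $\Phi(z_0)=\Phi(1.1)^9=0.2692\ldots$, so that $z_0<-0.6$. Concavity of $\chi$ implies that $c_m-T_0(z_0)$ is nonincreasing in $m$. Since $T_0(z_0)=1.1$ for $m=9$, we have $T_0(z_0)\ge1.1+D$ for all $m\ge9$.

Let $z$ attain $a_K$. If $z\le z_0$, then
$$T_0(z)\ge1.1+D+z-z_0>T_1(z)$$
by (8), and so $b_K>a_K$.

Suppose that $z>z_0$. The tangent bound (2), applied at $x=1.56$ to normal laws with mean $1.56$ and variances $1$ and $2$, gives $(1.56+\max\{z,\sqrt2z\})\Phi(-z)<0.801$. Since $1.1\,\Phi(-z_0)>0.803$,
$$a_K<0.801+D\,\Phi(-z_0)<(1.1+D)\Phi(-z_0)\le b_K.\qquad\square$$

### Proof of Theorem 2

We begin with a comparison that allows ties and degenerate estimates.

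**Lemma 1.** *Let $d_0=0$ and $d\ge0$, and let $\hat J$ be any maximizer of $\xi_k-d_k$ over $k=0,\dots,m$. Suppose that $(\xi_k)$ can be coupled with $(Z_k)$ so that $\sum_kE|\xi_k-\sigma_kZ_k|\le\omega$. Then*
$$E\,d_{\hat J}\le\Gamma(\sigma)+2\sqrt{\Gamma(\sigma)\,\omega}+2\omega.$$

*Proof.* For $0<t<1$,
$$(1-t)d_{\hat J}\le\max_k(\xi_k-td_k)-\max_k(\xi_k-d_k).$$
Let $\Psi(t)=E\max_k(\sigma_kZ_k-td_k)$. Then $-\Psi'(t)=Q(td,\sigma)/t\le\Gamma/t$, and so
$$(1-t)E\,d_{\hat J}\le\Psi(t)-\Psi(1)+2\omega\le\Gamma\log(1/t)+2\omega.$$
Since $\log(1/t)\le(1-t)(1+1/t)/2$, we obtain $E\,d_{\hat J}\le\Gamma/2+\Gamma/(2t)+2\omega/(1-t)$. Minimizing over $t$ gives the claim. $\square$

Goldstein (2010) proves the following. A sum of independent centered variables $\zeta_i$ with total variance $s^2>0$ is within Wasserstein-1 distance $\sum_iE|\zeta_i|^3/s^2$ of $N(0,s^2)$.

The summands of $\xi_k=\hat U_k-U_k$ are bounded by $w_k$ in absolute value. With $\sigma_k^2=\mathrm{Var}\,\hat U_k\le A_k/4$, we can therefore couple, independently across $k$, so that
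$$E|\xi_k-\sigma_kZ_k|\le w_k.\tag{9}$$
If the variance is zero, (9) also holds with $\sigma_k=w_k/2\le\sqrt{A_k}/2$, and we use that value. Label a best ratio $0$ and apply Lemma 1 with $\omega=W$. This proves the bound.

For sharpness, fix an index $k$, a number $s\in(0,1]$ and gaps $d_l\ge0$ for $l\ne k$. Let the outcomes under $\pi_k$ equal $(1\pm s)/2$ with equal probabilities. Let those under $\pi_l$ be Bernoulli$(1/2-d_l/\sqrt n)$. By the Lindeberg theorem, $\sqrt n$ times the regret converges to
$$Q\big(d,\ (s\sqrt{\alpha_k}/2,\ (\sqrt{\alpha_l}/2)_{l\ne k})\big).$$
By Theorem 1(i), the supremum of this limit over $k$, $s$ and $d$ is the value of $G$ at $A=\alpha$. That value equals $\lim\sqrt n\,G$, since $G$ is monotone and homogeneous of degree $1/2$ in $A$. The upper bound matches because $W/G\to0$. $\square$

### Proof of Theorem 3

Consider an array $p\in[0,1]^{K\times n}$. Let $S_k$ be the sum of independent Bernoulli$(p_{ki})$ variables, $i=1,\dots,n$, and let $U_k=ES_k/n$. Write $\mathcal R(p)$ for the risk of $\delta^B$ with these data, under welfare regret or under (3) as the case may be. This is a continuous function of $p$. Call $p$ *homogeneous* if each row is constant.

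The next lemma combines the symmetry argument of Bahadur (1950) with binarization.

**Lemma 2.** *For either loss and any homogeneous $p$, every rule has maximum risk at least $\mathcal R(p)$. If $\mathcal R$ has a homogeneous maximizer, then $\delta^B$ is minimax.*

*Proof.* A homogeneous array is a state in which both cells of ratio $k$ are Bernoulli$(p_k)$. Take the uniform prior on the permutations of $(p_1,\dots,p_K)$, and pair the permutations that differ by exchanging positions $k$ and $l$. The monotone likelihood ratio of the binomial family shows that the posterior mean of $U_k-U_l$ is nonnegative whenever $S_k\ge S_l$.

So $\delta^B$ is Bayes under either loss. Its risk is $\mathcal R(p)$ at every permutation, which proves the first claim. In any state of $\Theta$, the risk of $\delta^B$ equals $\mathcal R(p')$ for the array $p'$ of outcome means. This proves the second claim. $\square$

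*Averaging* two probabilities $p_1,p_2$ means replacing both by $(p_1+p_2)/2$. It changes the law of the sum of the two variables on $\{0,1,2\}$ by $\epsilon\,(1,-2,1)$, where $\epsilon=(p_1-p_2)^2/4$.

If $U_k>U_l$, the probability that the two totals are ordered wrongly, with ties broken fairly, is
$$e=P(T<n)+\tfrac12P(T=n),\qquad T=S_k+(n-S_l).$$
Here $T$ is a sum of $2n$ independent Bernoulli variables. Averaging two of their probabilities changes $e$ by
$$\tfrac\epsilon2\big[P(T'=n)-P(T'=n-2)\big],\tag{10}$$
where $T'$ is the sum of the other $2n-2$ variables.

We prove (ii) and (iii) first.

**(ii)** Let $x^*$ attain $a_K$. Take the homogeneous array with one row equal to $1/2$ and the others equal to $1/2-x^*/(2\sqrt n)$. The central limit theorem and Lemma 2 give
$$2\sqrt n\,\mathcal R(p)\to a_K,\qquad \liminf2\sqrt n\,R^*\ge a_K.\tag{11}$$

For the upper bound, let $v_k=n\,\mathrm{Var}\,\hat U_k$. Bounding the errors of the first two sample moments in each cell gives $E|\hat v_k-v_k|\le3/\sqrt n$. By (9) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, the error of the $k$th score of $\delta^E$ is within $n^{-1}+\sqrt3\,n^{-3/4}$ in $L^1$ of
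$$\sqrt{v_k/n}\,Z_k+\sqrt{(1/4-v_k)/n}\,Z_k'.$$
These variables are independent $N(0,1/(4n))$. Lemma 1 and Theorem 1(ii) yield $\bar R(\delta^E)\le a_K/(2\sqrt n)+O(n^{-5/8})$.

**(iii)** The statement for $\delta^{MES}$ follows from (ii), Theorem 2, (1) and Theorem 1(iv).

For $\delta^B$ we have $R^*\le\bar R(\delta^B)\le\bar R(\delta^{MES})$. If $1/2\in\Pi$, take $Y_0(1/2)\equiv0$ and $Y_1(1/2)\equiv1$. Let all other outcomes be Bernoulli$(1/2-x/(2\sqrt n))$, where $x$ attains $b_K$. The best ratio is then estimated without error, and $2\sqrt n$ times the regret of $\delta^B$ converges to $b_K$.

**(i), large $n$.** Fix $K\le6$. The function $\mathcal R$ does not depend on the menu. By Lemma 2, it suffices to show that its maximizers are homogeneous for all large $n$.

Suppose instead that there are non-homogeneous maximizers $p^n$ for infinitely many $n$. Label the rows $0,\dots,m$, with row $0$ best. After reordering entries and passing to a subsequence, $p^n_{k1}\ne p^n_{k2}$ for a fixed row $k$.

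*Step 1: The variances and gaps converge.* Let $d_l^n=2\sqrt n(U_0-U_l)$. Let $\sigma_l^n=2\sqrt{\mathrm{Var}(S_l)/n}\le1$, replaced by $n^{-1/2}$ if it is zero. Lemma 1 with $\omega=2K/\sqrt n$, together with (11), gives $\liminf\Gamma(\sigma^n)\ge a_K$.

By Theorem 1, $\Gamma(\sigma^n)\le V(\sigma_0^n)$. Because $K\le6$, the only maximizer of $V$ on $[0,1]$ is $1$. Hence $\sigma_0^n\to1$. Continuity and strict monotonicity of $\Gamma$ then force $\sigma_l^n\to1$ for all $l$.

Pass to a further subsequence with $d^n\to d\in[0,\infty]^m$. By Chebyshev's inequality, row $l$ is selected with probability at most $2/(d_l^n)^2$, so rows with diverging gaps are negligible. The central limit theorem gives $2\sqrt n\,\mathcal R(p^n)\to Q(d,\mathbf 1)$. By (11), $d$ maximizes $Q(\cdot,\mathbf 1)$, and Theorem 1(ii) gives $d=(x^*,\dots,x^*)$.

*Step 2: A discrete second-order condition.* For an integer $u$, let $H_n(u)$ be the expected value of $d^n$ at the selected row when the total of row $k$ is set to $u$. By Step 1, the functions $H_n$ are uniformly bounded.

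Let $S'$ be the sum of the last $n-2$ variables in row $k$, and put $g_n(u)=EH_n(S'+u)$. Write $\Delta$ for the forward difference. Averaging $p^n_{k1}$ and $p^n_{k2}$ leaves all gaps unchanged. It changes $2\sqrt n\,\mathcal R$ by $\epsilon\,\Delta^2g_n(0)$, with $\epsilon>0$. Since $p^n$ is a maximizer,
$$\Delta^2g_n(0)\le0.\tag{12}$$

*Step 3: A bound on third differences.* Split $S'$ into three sums with nearly equal numbers of terms. Each has variance $v\sim n/12$, because $\sigma_k^n\to1$.

The characteristic function of such a sum has modulus at most $e^{-v(1-\cos t)}$, so its largest point mass is $O(n^{-1/2})$. Its mass function is unimodal, so the first difference of the mass function has $\ell^1$ norm $O(n^{-1/2})$. Applying one difference to each of the three convolution factors gives
$$\sup_u|\Delta^3g_n(u)|=O(n^{-3/2}).\tag{13}$$

*Step 4: Passage to the limit.* Fix $y>0$ and let $u=\lfloor y\sqrt n/2\rfloor$. By (12) and (13),
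$$g_n(2u)-2g_n(u)+g_n(0)=\sum_{i,j=0}^{u-1}\Delta^2g_n(i+j)\le C'y^3,$$
where $C'$ does not depend on $n$ or $y$.

Let $g(y)=Eh_k(X_k+y)$, computed in the normal problem at $(d,\mathbf 1)$. By Step 1 and the central limit theorem, the left side converges to $g(2y)-2g(y)+g(0)$. Dividing by $y^2$ and letting $y\downarrow0$ gives $g''(0)\le0$.

By the heat equation, however, $g''(0)=\partial Q/\partial\sigma_k$ at $(d,\mathbf 1)$. This is positive, by (6) if $k\ge1$ and by (7) if $k=0$. We have reached a contradiction.

**(i), $K=2$.** For $n=1$ every array is homogeneous, so let $n\ge2$. Let $p_1,\dots,p_{2n}$ be the probabilities in $T$, and put $x=\sum_ip_i-n$. We must maximize $xe$. It suffices to find a maximizer with all $p_i$ equal, since this corresponds to a homogeneous array.

Choose a maximizer with the smallest $\sum_ip_i^2$. It has $x>0$ and $e>0$.

Hoeffding (1956, Theorem 4) shows that, for fixed $ET$ and an integer $c\le ET-1$, the probability $P(T\le c)$ is largest when the $p_i$ are equal. Taking $c=n-1$ and $c=n$ settles the case $x\ge1$.

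Now let $x<1$. Write $T^i$ for $T$ without its $i$th term. Then
$$2\,\frac{\partial(xe)}{\partial p_i}=2P(T^i\le n-2)+(2-p_i-x)P(T^i=n-1)+(1-p_i-x)P(T^i=n).$$
Since $e>0$, this is positive if $p_i<1-x$. Hence every $p_i\ge1-x>0$.

For fixed $p_i+p_j$, the quantity $e$ is affine in $p_ip_j$. If $p_i\ne p_j$ both lie in $(0,1)$, this product can move in both directions. Maximality then forces the slope to be zero, and averaging yields a maximizer with a smaller sum of squares.

So $n+c$ of the probabilities equal a common $p\in(0,1)$, and the other $n-c$ equal one. Here $c\ge0$ because $e>0$, and $p=(c+x)/(n+c)$. The inequality $p\ge1-x$ gives $x\ge n/(n+c+1)$, and hence $p/(1-p)\ge(c+1)/n$.

Suppose that $c\le n-1$, and average a one with a $p$. In (10), $T'-(n-c-1)$ is then Binomial$(n+c-1,p)$, so
$$\frac{P(T'=n-2)}{P(T'=n)}=\frac{c(c+1)}{n(n-1)}\Big(\frac{1-p}p\Big)^2\le\frac{cn}{(c+1)(n-1)}\le1.$$
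The averaging does not lower $e$, but it lowers $\sum_ip_i^2$. This contradiction shows that $c=n$, so all the $p_i$ are equal. $\square$

### Proof of Theorem 4

Let $D_{kl}=|ES_k-ES_l|$, and let $e_{kl}$ be the probability of ordering the pair wrongly. Then $n\mathcal R(p)=\sum_{k<l}D_{kl}e_{kl}$. Choose a maximizer $p$ with the smallest sum of squares. Below, $C_1$ and $C_2$ are absolute constants, and $n\ge K^6$.

*Step 1: Normal approximation.* Put $\tau=\sqrt{n/2}$, and define
$$\psi(z)=|z|\,\Phi(-|z|),\qquad L(x)=\sum_{k<l}\psi(x_k-x_l),\qquad L^*=\sup_{x\in\mathbb R^K} L(x).$$

For independent centered $\zeta_i$ with total variance $s^2>0$, the nonuniform Berry–Esseen inequality (Bikelis, 1966) states that
$$\Big|P\Big(\sum_i\zeta_i\le sz\Big)-\Phi(z)\Big|\le\frac{C_1\sum_iE|\zeta_i|^3}{s^3(1+|z|^3)}.$$
For any array, apply this to $S_k-S_l$, for which $\sum_iE|\zeta_i|^3\le s^2\le\tau^2$. We get
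$$|D_{kl}e_{kl}-D_{kl}\Phi(-D_{kl}/s)|\le C_1.$$
If $s=0$, both terms are taken to be zero. The derivative of $D\,\Phi(-D/s)$ in $s$ lies in $[0,1]$. Thus, with $x_k=ES_k/\tau$,
$$n\mathcal R(p)\le\tau L(x)+C_1K^2.$$

Since $\psi$ decreases on $[1,\infty)$, $L$ has a maximizer $x^\circ$ whose ordered coordinates have consecutive gaps of at most one. We may center it so that $|x_k^\circ|\le K/2$. In the homogeneous array with rows $1/2+x_k^\circ\tau/n$, every pair has $s^2\ge\tau^2-K^2/4$, so $\tau-s\le1$. The value of $n\mathcal R$ at that array is therefore at least $\tau L^*-(C_1+1)K^2$. Since $p$ is a maximizer,
$$L(x)\ge L^*-C_2K^2/\tau.\tag{14}$$

*Step 2: The means are separated.* Suppose that $D_{12}<2$. The function $\psi$ is 1-Lipschitz, so setting $x_2=x_1$ lowers $L$ by at most $2K/\tau$. Next move these two coordinates to $x_1+u$ and $x_1-u$, with $u=1/(2K)$.

Away from zero, $\psi''(z)=(z^2-2)\phi(z)\ge-1$, and $\psi$ has a convex kink at zero. Hence
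$$\psi(z+u)+\psi(z-u)\ge2\psi(z)-u^2,\qquad \psi(2u)\ge u-2u^2.$$
The second move therefore raises $L$ by at least $u-Ku^2=1/(4K)$. It follows that
$$L(x)\le L^*-\frac1{4K}+\frac{2K}\tau.$$
This contradicts (14) when $n\ge CK^6$ for a large enough absolute constant $C$. So $D_{kl}\ge2$ for every pair.

*Step 3: The maximizer is homogeneous.* Average two entries of any row. No $D_{kl}$ changes, and for each affected pair the variable $T'$ in (10) has mean at least $n$.

A sum of independent Bernoulli variables is unimodal, with a mode at the floor or the ceiling of its mean (Darroch, 1964). So (10) is nonnegative, and the averaging does not lower $\mathcal R$. By the choice of $p$, the two entries must already have been equal. Thus $p$ is homogeneous, and Lemma 2 completes the proof. $\square$
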